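# A Short Proof of Efficient Approximation for Continuous-Time Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the ε-nets of Fearnley, Rabe, Schewe and Zhang for time-bounded reachability in normed continuous-time Markov games, which are finite turn-based games with all exit rates equal to 1. Their main theorem says that nets of level $k\le 4$ yield the value and memoryless strategies for both players, with precision $\pi$ for time bound $T$, from $O(\lceil T\sqrt[k]{T/\pi}\,\rceil)$ intervals, each processed in polynomial time. Here real arithmetic and roots of polynomials of degree at most three have unit cost. We give a short, self-contained proof. It compares each net with the net one level below, and a single application of Dynkin's formula then bounds the errors of the value and of both strategies, for all levels at once. We recover the original step errors for the value and all the original running times. For $k\ge2$ the constants for the strategies become smaller, and for $k=3,4$ the dependence on the number of actions improves.

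## 1 Introduction

Continuous-time Markov games model systems in which random delays interact with the decisions of two opposed players. A basic question in their verification is *time-bounded reachability*: with what probability can one player force the system to be in a goal region at a deadline $T$? Optimal decisions depend on the time that remains [11], and in practice the question is answered up to a precision $\pi$.

Most methods cut time into intervals of length $\varepsilon$. First-order discretisation [10] makes an error of $O(\varepsilon^2)$ per interval and needs $O(T^2/\pi)$ intervals. Buchholz and Schulz [2] adapt the interval length during the computation. Rabe, Schewe and Zhang [12] obtain higher orders by partial unravelling, with schedulers that use memory, and Hatefi and Hermanns [9] give higher-order approximations for interactive Markov chains. Butkova et al. [3] compare several such methods with one based on uniformisation.

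The *ε-nets* of Fearnley, Rabe, Schewe and Zhang [4] have step error $O(\varepsilon^{k+1})$ at level $k$, apply to games, and provide memoryless strategies. Their analysis, which is the only one we know for this result, has three layers.

1. The nets are compared with the exact solution of the Bellman equation, for $k=1$, for $k=2$, and then inductively.
2. A separate lemma carries errors from one interval to the next.
3. The strategies are treated through hybrids, which follow one net for the first $i$ transitions and a lower one afterwards. This takes an induction on $i$, with a case distinction between the players and a passage to the limit, inside the induction on $k$.

**Our contribution.** We replace these three layers by one identity, Equation (4). A net of level $k$ obtains its derivative and its actions from the net of level $k-1$. It therefore fails to describe its own strategies only through the difference between these two nets. This difference has a two-line bound, and integrating the bound along a play gives every error estimate. The proof needs neither hybrid strategies nor the Bellman characterisation of the value, and it uses no result of [4].

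The theorem we prove covers Theorems 1–3 of [4], for the same nets. As there, games are normed and we count operations on real numbers, including the computation of crossing points of polynomials. Table 1 compares the bounds.

| Nets | Time per interval in [4] | Time per interval here, $C_k$ |
|---|---|---|
| Single ($k=1$) | $\lvert\mathcal M\rvert$ | $\lvert\mathcal M\rvert$ |
| Double ($k=2$) | $\lvert\mathcal M\rvert+nm\log m$ | $\lvert\mathcal M\rvert+nm\log m$ |
| Triple ($k=3$) | $n^2m^4\log m$ | $n^2m^3$ |
| Quadruple ($k=4$) | $n^3m^6\log m$ | $n^3m^5$ |

**Table 1.** Costs, up to constant factors, for a normed game $\mathcal M$ with $n$ locations and $m$ actions. Both analyses use $O(\lceil T\sqrt[k]{T/\pi}\,\rceil)$ intervals.

The tools are classical. The nets are Picard iterates, and estimating an approximate solution by its defect is standard for differential equations [8]. Dynkin's formula is the usual way to verify optimality in continuous-time control; see [6] for decision processes and [7] for games. In discrete time, Williams and Baird [13] bound the loss of a greedy policy by its Bellman residual. Divide and conquer for envelopes of polynomials appears in Atallah [1]. Our part is the observation that these tools, applied to consecutive levels, suffice for the whole theorem.

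## 2 Preliminaries

**Definition 1.** A *normed Markov game* $\mathcal M$ consists of

- a finite set $L$ of locations, split into the locations $L_r$ of the *reachability player* and $L_s$ of the *safety player*;
- a finite set $\Sigma$ of actions, with a non-empty set $\Sigma(l)\subseteq\Sigma$ enabled at each location $l$;
- a probability distribution $\mathbf P(l,a,\cdot)$ on $L$ for each $l\in L$ and $a\in\Sigma(l)$;
- an initial distribution $\nu$ on $L$.

We write $|\mathcal M|$ for the number of non-zero entries of $\mathbf P$, and put $n=|L|$ and $m=|\Sigma|$. Adding an unused action if necessary, we assume $m\ge2$. Running times count arithmetic operations and comparisons on reals. For $k=3,4$, finding the real roots of a polynomial of degree at most $k-1$ also counts as one operation.

**Plays and Strategies.** Transitions, including self-loops, occur at the points $t_1<t_2<\cdots$ of a Poisson process of rate 1. A *strategy* assigns an enabled action, measurably, to the path so far and the current time. It is *memoryless* if it depends only on the current location and time. Let $X_t$ be the location at time $t$, and let $A_t$ be the action that its owner proposes at that time. If a transition occurs in $l$ while $a$ is proposed, the next location is drawn from $\mathbf P(l,a,\cdot)$.

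Fix a time bound $T>0$ and a payoff vector $x\in[0,1]^L$. The reachability player maximises $\mathbb E[x(X_T)]$ and the safety player minimises it. The problem of [4] is the case where $x$ is the indicator of a goal region $G\subseteq L$.

The *quality* $q(\mathcal S)$ of a strategy is its worst-case expected payoff: an infimum over opposing strategies for the reachability player, and a supremum for the safety player. The *value* $\mathrm{val}$ is the supremum of the qualities of the reachability player's strategies. Any strategies $\mathcal S_r,\mathcal S_s$ of the two players satisfy

$$q(\mathcal S_r)\le \mathrm{val}\le q(\mathcal S_s). \tag{1}$$

A strategy is *$\pi$-optimal* if its quality is within $\pi$ of the value. Everything below also holds if both players are restricted to memoryless strategies.

**The Defect of a Function.** For $y\in\mathbb R^L$ define

$$Q_ay(l)=\sum_{l'\in L}\mathbf P(l,a,l')\bigl(y(l')-y(l)\bigr),\qquad Fy(l)=\operatorname*{opt}_{a\in\Sigma(l)}Q_ay(l),$$

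where opt is max on $L_r$ and min on $L_s$. The map $F$ vanishes on constant vectors. In the maximum norm we have

$$|Q_ay(l)|\le2\|y\|,\qquad \|Fy-Fz\|\le2\|y-z\|. \tag{2}$$

The second inequality follows from the first, because $Q_a$ is linear and maxima and minima preserve Lipschitz constants.

We index functions by the time $s$ that *remains*. For $u:[0,H]\to\mathbb R^L$, we write $u(l,s)$ and $Q_au(l,s)$ for the $l$-th entries of $u(s)$ and $Q_a(u(s))$, and similarly for $F$. The *defect* of $u$ is

$$D(l,a,s)=Q_au(l,s)-\dot u(l,s).$$

The next lemma is Dynkin's formula for our setting. The proofs of all lemmas are in the appendix.

**Lemma 1.** *Let $u:[0,H]\to\mathbb R^L$ be continuous and piecewise polynomial, with finitely many pieces. Under any pair of strategies, a play of duration $H$ that starts in $l$ satisfies*

$$\mathbb E[u(X_H,0)]-u(l,H)=\mathbb E\int_0^H D(X_t,A_t,H-t)\,dt .$$

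## 3 Analysing ε-Nets for Normed Markov Games

In this section we fix a level $k\ge1$ and divide the time bound into $N$ intervals of length $\varepsilon=T/N$. Section 3.1 recalls the nets and computes their defect. Section 3.2 derives the error bounds, and Section 3.3 counts operations.

### 3.1 The Nets and Their Defect

Put $x_0=x$. For $i=0,\dots,N-1$, interval $i$ consists of the remaining times $i\varepsilon+\tau$ with $\tau\in[0,\varepsilon]$. On it we define

$$p_0(\tau)=x_i,\qquad p_j(\tau)=x_i+\int_0^\tau Fp_{j-1}(\sigma)\,d\sigma\quad(1\le j\le k), \tag{3}$$

and we pass $x_{i+1}=p_k(\varepsilon)$ to the next interval. These are the nets of [4], with time reversed. Note that all levels restart from $x_i$. By induction, $p_j$ is continuous and has finitely many polynomial pieces, each of degree at most $j$. The functions $p_k$ of the different intervals join to a continuous function $u(i\varepsilon+\tau)=p_k(\tau)$, with $u(i\varepsilon)=x_i$.

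The *net strategy* of either player chooses, in location $l$ at remaining time $i\varepsilon+\tau$, an action that attains the optimum in $Fp_{k-1}(l,\tau)$. We take this choice to be piecewise constant in $\tau$. Both strategies are memoryless.

Since $\dot p_k=Fp_{k-1}$, the defect of $u$ at $(l,a,i\varepsilon+\tau)$, for $0<\tau<\varepsilon$, is

$$D=\bigl[\,Q_ap_{k-1}-Fp_{k-1}\,\bigr]+Q_a(p_k-p_{k-1}), \tag{4}$$

with the right side evaluated at $(l,\tau)$. The bracket is zero for the action of the net strategy. For any other action it is at least zero on $L_s$ and at most zero on $L_r$, so a player who deviates can only help the opponent. It remains to bound the last term. Let $r_i=\|x_i-\frac12\|$, where $\frac12$ denotes the constant vector.

**Lemma 2.** *On interval $i$ we have $\|p_j(\tau)-p_{j-1}(\tau)\|\le r_i\,(2\tau)^j/j!$ for $1\le j\le k$.*

### 3.2 Errors of Values and Strategies

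Integrating (4) along a play gives the central estimate. Let

$$\eta=\frac{2^k\varepsilon^{k+1}}{(k+1)!},\qquad \delta_i=2\eta\,(r_0+\dots+r_{i-1}).$$

**Lemma 3.** *Let $0\le i\le N$, and consider a play of duration $i\varepsilon$ that starts in $l$. Whatever the opponent does,*

- *the net strategy of the reachability player ensures $\mathbb E[x(X_{i\varepsilon})]\ge x_i(l)-\delta_i$, and*
- *the net strategy of the safety player ensures $\mathbb E[x(X_{i\varepsilon})]\le x_i(l)+\delta_i$.*

The step errors of [4] are the case of one interval. There $r_0\le\frac12$, so $\delta_1\le\eta$. By (1), the net is within $\eta$ of the value, and both strategies are $2\eta$-optimal. The resulting coefficients of $\varepsilon^{k+1}$ are as follows.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Value, in [4] and here | $1$ | $2/3$ | $1/3$ | $2/15$ |
| Strategies, in [4] | $2$ | $2$ | $17/6$ | $67/30$ |
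| Strategies, here | $2$ | $4/3$ | $2/3$ | $4/15$ |

As an example, take two locations and one enabled action that swaps them, with $x=(1,0)$. The value of the first location at remaining time $\tau$ is $\frac12+\frac12e^{-2\tau}$, and $p_k$ is its Taylor polynomial of degree $k$. The step error is $\eta\,(1+O(\varepsilon))$, so the first row cannot be improved.

Over many intervals we need to know that the $r_i$ stay bounded. Lemma 3 supplies this too, because it keeps $x_i$ close to an expected payoff, which lies in $[0,1]$.

**Lemma 4.** *If $0<\pi\le1$ and $N=\lceil T\sqrt[k]{4T/\pi}\,\rceil$, then $\delta_N\le\pi/2$.*

### 3.3 Computing Double, Triple and Quadruple ε-Nets

To evaluate (3) we must take maxima or minima of polynomials and integrate them. One procedure serves all levels.

**Lemma 5.** *Given at most $m$ polynomials of degree at most 3 on an interval, we can split the interval into $O(m^2)$ parts, and find a polynomial that is maximal throughout each part, in time $O(m^2)$. For degree at most 1, at most $m$ parts and time $O(m\log m)$ suffice. The same holds for minima.*

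We apply this between consecutive breakpoints of the previous level, and obtain the costs $C_k$ of Table 1.

**Lemma 6.** *For $k\le4$, the function $p_k$ and the net strategies on one interval can be computed in time $O(C_k)$, where*

$$C_1=|\mathcal M|,\qquad C_2=|\mathcal M|+nm\log m,\qquad C_3=n^2m^3,\qquad C_4=n^3m^5 .$$

Choose $N$ as in Lemma 4, and put $v=\sum_l\nu(l)\,x_N(l)$. Averaging Lemma 3 for $i=N$ over the initial distribution gives $q(\mathcal S_r)\ge v-\pi/2$ and $q(\mathcal S_s)\le v+\pi/2$ for the net strategies. Inequality (1) places the value between these two qualities, and Lemma 6 bounds the cost of each of the $N$ intervals. This proves the main theorem.

**Theorem 1.** *Let $\mathcal M$ be a normed Markov game with goal region $G$ and time bound $T>0$. Let $0<\pi\le1$ and $k\in\{1,2,3,4\}$. In the unit-cost model of Section 2, the nets of level $k$ compute a number $v$ and memoryless strategies $\mathcal S_r,\mathcal S_s$ with*

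$$v-\frac\pi2\;\le\;q(\mathcal S_r)\;\le\;\mathrm{val}\;\le\;q(\mathcal S_s)\;\le\;v+\frac\pi2$$

*in time $O\bigl(C_k\cdot\lceil T\sqrt[k]{T/\pi}\,\rceil\bigr)$. In particular, both strategies are $\pi$-optimal, and $v$ determines the value and both qualities with precision $\pi$.*

## 4 Conclusion

The accuracy of ε-nets follows from the sign of one term in (4) and the size of the other. Lemmas 1–4 hold for every level $k$, every interval length, and opponents with arbitrary memory. The restriction to $k\le4$ enters only through the computation of roots. Like the bounds of [4], ours count exact operations on reals, and we make no claim about bit complexity.

## A Proof of Lemma 1

The left side is the expected change of $Y_t=u(X_t,H-t)$ over $[0,H]$. Between transitions, $Y$ changes at rate $-\dot u(X_t,H-t)$. So it suffices to show that the jumps of $Y$ have expected sum $\mathbb E\int_0^HQ_{A_t}u(X_t,H-t)\,dt$.

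Put $t_0=0$, and condition on the path up to and including time $t_i$. Until the next transition the location is fixed, and the proposed action is a function of time alone. Hence $h(t)=Q_{A_t}u(X_t,H-t)$ is a deterministic function until then; we set $h(t)=0$ for $t>H$. If the next transition occurs at time $t$, the expected jump is $h(t)$. The density of $t_{i+1}$ at $t>t_i$ and the probability that $t_{i+1}>t$ both equal $e^{-(t-t_i)}$. The conditional expectation of the jump at $t_{i+1}$ is therefore

$$\int_{t_i}^\infty e^{-(t-t_i)}h(t)\,dt=\mathbb E\Bigl[\int_{t_i}^{t_{i+1}}h(t)\,dt\;\Big|\;\text{path up to }t_i\Bigr].$$

Now take expectations and sum over $i$. This is permitted because $u$ is bounded and the number of transitions in $[0,H]$ has finite mean. ∎

## B Proof of Lemma 2

Put $p_{-1}=\frac12$. Since $F$ vanishes on constant vectors, the integral formula in (3) also holds for $j=0$. The claim for $j=0$ is the definition of $r_i$. If the claim holds for $j$, then (2) gives

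$$\|p_{j+1}(\tau)-p_j(\tau)\|\le\int_0^\tau2\,\|p_j(\sigma)-p_{j-1}(\sigma)\|\,d\sigma\le r_i\frac{(2\tau)^{j+1}}{(j+1)!}. \qquad ∎$$

## C Proof of Lemma 3

Apply Lemma 1 to $u$ with $H=i\varepsilon$. It gives

$$\mathbb E[x(X_H)]-x_i(l)=\mathbb E\int_0^HD(X_t,A_t,H-t)\,dt .$$

Split $D$ as in (4). By (2) and Lemma 2, the last term of (4) has absolute value at most $2r_h(2\tau)^k/k!$ on interval $h$. This bound integrates to $2r_h\eta$ over that interval. So along every play the last term contributes at most $\delta_i$ in absolute value.

If the reachability player follows the net strategy, the bracket in (4) is zero on $L_r$ and non-negative on $L_s$. The integral is then at least $-\delta_i$. If the safety player follows the net strategy, the bracket is zero on $L_s$ and non-positive on $L_r$. The integral is then at most $\delta_i$. ∎

## D Proof of Lemma 4

Since $2^k\le(k+1)!$, the choice of $N$ gives $N\eta\le T\varepsilon^k\le\pi/4$.

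We show by induction on $i\le N$ that $\delta_i\le\pi/2$ and $r_i\le1$. If $r_h\le1$ for all $h<i$, then $\delta_i\le2N\eta\le\pi/2\le\frac12$. Let both players follow their net strategies. By Lemma 3, each entry of $x_i$ is within $\frac12$ of a number in $[0,1]$. Hence $r_i\le1$. ∎

## E Proof of Lemma 5

Order the polynomials, and call the first maximal one at a point its *winner*. We disregard the finitely many points at which distinct polynomials meet, since a winner remains maximal at the ends of its part by continuity.

In a family of $\mu$ polynomials, the winner can change only where two distinct members meet, so there are at most $1+3\binom\mu2$ parts. For degree at most 1, the set on which a given member wins is an intersection of convex sets, so there are at most $\mu$ parts.

Split the family into halves and solve each recursively. Overlay the two partitions. On each resulting cell, compare the two winners by finding the roots of their difference, and finally fuse adjacent parts with the same winner. This merge takes time linear in the number of parts. The running time thus satisfies $t(\mu)\le2t(\lceil\mu/2\rceil)+O(\mu^2)$ in general, and $t(\mu)\le2t(\lceil\mu/2\rceil)+O(\mu)$ for degree at most 1. These recurrences give the stated bounds. For minima, change signs. ∎

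## F Proof of Lemma 6

We store each entry of $p_j$ as a list of polynomial pieces, and count pieces over all locations together. Integration takes constant time per piece. The winners found while computing $p_k$ are the net strategies.

*Levels 1 and 2.* The vector $Fx_i$, and hence the linear function $p_1$, is computed in time $O(|\mathcal M|)$. So are all the linear functions $Q_ap_1(l,\cdot)$. Applying Lemma 5 at each location yields $p_2$, with at most $nm$ pieces, in further time $O(nm\log m)$.

*Levels 3 and 4.* Let $j\in\{2,3\}$, and suppose that $p_j$ has $c\ge n$ pieces. Sort its breakpoints. They cut $[0,\varepsilon]$ into at most $c$ cells, on each of which every entry of $p_j$ is a single polynomial.

Sweep through the cells, maintaining the at most $nm$ polynomials $Q_ap_j(l,\cdot)$. Their initial computation costs $O(n^2m)$, which is $O(cnm)$. When one entry of $p_j$ moves to its next piece, each maintained polynomial changes by a known multiple of the change in that entry. All updates together therefore cost $O(cnm)$. On each cell, apply Lemma 5 at each location. This produces $p_{j+1}$, with $O(cnm^2)$ pieces, in time $O(c\log c+cnm^2)$.

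For $j=2$ we have $c\le nm$, so $p_3$ has $O(n^2m^3)$ pieces and costs $O(n^2m^3)$. For $j=3$ we then have $c=O(n^2m^3)$, so $p_4$ costs $O(n^3m^5)$. In both cases $\log c=O(nm^2)$, and the cost of the lower levels is absorbed. ∎
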